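\documentclass[letterpaper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\tO}{\tilde{\Omega}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{An elementary proof of the sum-of-squares meta-theorem\\ for oblivious outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
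We study the recovery of a structured vector $X^*$ from $\bm Y=X^*+\bm N$, where the entries of $\bm N$ are independent and symmetric, and each is small with probability at least $\alpha$. The meta-theorem of d'Orsi, Nasser, Novikov and Steurer bounds the error of the Huber loss minimizer by the Gaussian complexity of the feasible set, even if some entries are corrupted adversarially. Its proof uses Sudakov minoration, a net, Bernstein's inequality, the contraction principle and concentration for convex Lipschitz functions.

We prove the full theorem without these tools. The argument is one induction over the coordinates, and the only probabilistic inequalities it uses are those of Jensen and Markov. It gives small explicit constants and tolerates more adversarial corruptions.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Suppose that an unknown signal $X^*$ lies in a known set $\Omega\subseteq\R^m$ and that we see\footnote{Boldface symbols are random, and $\log$ is the natural logarithm.} $\bm Y=X^*+\bm N$. In the \emph{oblivious outlier} model the entries of $\bm N$ are independent and symmetric about zero, and $\Pr[\abs{\bm N_i}\le 1]\ge\alpha$ for each $i$. The noise need not have any moments, and for small $\alpha$ most entries of $\bm Y$ may be useless.

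D'Orsi, Nasser, Novikov and Steurer \cite{dNNS23} gave a general algorithm for this model: minimize the Huber loss over a sum-of-squares relaxation of $\Omega$. Their meta-theorem says that the error is small whenever the relaxation has small Gaussian complexity. Certificates designed for Gaussian noise therefore also yield algorithms for heavy-tailed noise. They applied this to tensor PCA and sparse PCA, and Novikov \cite{Nov23} used the theorem again for sparse PCA.

Here we give a short and self-contained proof of the meta-theorem. It rests on the following principle.

\begin{quote}
\textit{For a sum of independent Lipschitz functions of separate coordinates, the Chernoff bound for one point holds for all points of a set at once, at the additive cost of the Lipschitz constant times the Rademacher complexity of the set.}
\end{quote}

\subsection{Results}\label{sec:results}

We start with the algorithmic form of the theorem. Section~\ref{sec:preliminaries} explains the sum-of-squares terminology and the usual conventions on numerical precision.

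\begin{theorem}[SoS meta-theorem, informal]\label{thm:sos}
Let $\Omega\subseteq\R^m$ be described by $m^{O(1)}$ polynomial constraints of degree at most $\ell$, possibly with $m^{O(1)}$ auxiliary variables. Let $r>0$ and $\gamma\ge r\sqrt{\log m}$. Assume that sum-of-squares proofs of degree $O(\ell)$ certify
\begin{equation}\label{eq:certified}
\sup_{X\in\Omega}\norm{X}_{\max}\le 1,\qquad
\sup_{X\in\Omega}\norm{X}_2\le r,\qquad
\E_{\bm W\sim N(0,\mathrm{Id}_m)}\sup_{X\in\Omega}\langle X,\bm W\rangle\le\gamma .
\end{equation}
Let $X^*\in\Omega$, and let $\bm N$ have independent symmetric entries with $\Pr[\abs{\bm N_i}\le1]\ge\alpha>0$. From $\bm Y=X^*+\bm N$ one can compute in time $m^{O(\ell)}$ a vector $\hat{\bm X}$ such that, with probability at least $1-m^{-100}$,
\[
\norm{\hat{\bm X}-X^*}_2^2\le O(\gamma/\alpha).
\]
This remains true if an adversary first overwrites $O(\gamma+\gamma^2/r^2)$ entries of $\bm Y$.
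\end{theorem}

With $O(\gamma^2/(r^2\log m))$ overwritten entries, this is \cite[Theorem 1.1]{dNNS23}. The error bound is informative when $\gamma/\alpha\le r^2$, and in that range our allowance for corruptions is larger by a factor of at least $(\log m)/\alpha$.

The formal version of the meta-theorem is \cite[Theorem 4.1]{dNNS23}, a statement about Huber loss minimization over any compact convex set. We prove it for its whole range of parameters as Theorem~\ref{thm:meta}. The applications in \cite{dNNS23} use only its statement, so we do not repeat them.

\paragraph{Comparison with other proofs.}
The only written proof of the meta-theorem that we know is the original one, which has two parts. A bound on the gradient of the loss comes from the contraction principle and concentration for convex Lipschitz functions. A bound on its curvature comes from Bernstein's inequality and a net, whose size is controlled by Sudakov minoration. Both parts take a union bound over the possible sets of corrupted entries.

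The theory of empirical risk minimization with Lipschitz losses offers a second route \cite{BBM05,EvdG18,CLL18,Chi19}. There one bounds the curvature of the \emph{expected} loss. The fluctuations are then controlled by symmetrization, contraction and a concentration inequality for suprema, such as Talagrand's. Those works treat random designs, but their method can be adapted to the present model. We borrow their use of the expected loss, and we handle corrupted entries through the Lipschitz property, as in \cite{Chi19}. We also keep a quadratic term inside the supremum, as in the work on offset complexities \cite{LRS15,KRV22}. The tail bounds of \cite{KRV22} likewise use symmetrization and contraction, together with an exponential Efron--Stein inequality.

Our proof replaces symmetrization, contraction and concentration together by Lemma~\ref{lem:uniform}. We prove that lemma from scratch, in about the space of the usual proof of the contraction principle alone.

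\paragraph{Origins of the main lemma.}
The statement of Lemma~\ref{lem:uniform} is modeled on the inequality of McMullen and Vitale \cite{McM91,Vit96}: for a standard Gaussian vector $\bm W$,
\[
\log\E\exp\Big(\sup_{t\in T}\big(\langle t,\bm W\rangle-\tfrac12\norm{t}_2^2\big)\Big)\le\E\sup_{t\in T}\langle t,\bm W\rangle .
\]
Augeri \cite[Proposition 2.4]{Aug19} derived an analogue for random signs from a transportation inequality. Gr\"unwald and Mehta \cite{GM17} relate similar exponential moments to Rademacher complexity for general losses.

The proof of the lemma adapts an idea from online learning. Our interpolating quantity and the point $\bm c$ below are versions of the potential and the prediction of the minimax forecaster. This forecaster goes back to \cite{Cov65,CFH97} and was extended to convex Lipschitz losses in \cite{CS11,RSS12}. Deriving tail bounds from such deterministic guarantees is the subject of \cite{RS17}. Our contribution is to run this induction directly on the exponential moment, for Lipschitz functions that need not be convex or concave, and to observe that this suffices for the whole meta-theorem.

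\section{Techniques}\label{sec:techniques}

Let $F_h$ be the Huber loss, and take $h$ to be a constant for this overview. We want to show that every feasible $X$ far from $X^*$ has a larger loss than $X^*$. With $t=X-X^*$, it is enough to bound from above
\begin{equation}\label{eq:overview}
F_h(\bm N)-F_h(\bm N-t)+\tfrac{\alpha}{4}\norm{t}_2^2 .
\end{equation}

\paragraph{One candidate.}
The expression \eqref{eq:overview} is a sum of independent terms, one per coordinate. By the symmetry of the noise, the $i$-th term has mean at most $-\alpha t_i^2/4$. Since the loss is Lipschitz, this term fluctuates by only $O(\abs{t_i})$, however heavy the tails of $\bm N_i$ are. After multiplication by a suitable $\lambda=\Theta(\alpha)$, it becomes a random function $\bm\xi_i(t_i)$ with $\E e^{\bm\xi_i(t_i)}\le1$. For a fixed $t$, Markov's inequality now bounds \eqref{eq:overview} by $O(\log(1/\delta)/\alpha)$ with probability $1-\delta$.

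\paragraph{All candidates.}
The difficulty is that the relevant $t$ depends on the noise. Consider one coordinate $i$, and let $A(t)$ be the contribution of all the others. Plot the points $(t_i,A(t))$ in the plane, and lower two lines of slopes $L$ and $-L$ onto them, where $L$ is the Lipschitz constant of $\bm\xi_i$. The lines form a tent with some apex $(c,M)$. Leaving the apex costs $L$ per unit of distance, and $\bm\xi_i$ cannot gain more than that. Hence
\[
\sup_t\big(A(t)+\bm\xi_i(t_i)\big)\le M+\bm\xi_i(c).
\]
The point $c$ does not depend on $\bm\xi_i$, so the bound for a fixed point applies to it. The height $M$ is exactly the average of $\sup_t(A(t)\pm Lt_i)$ over the two signs. We can thus exchange $\bm\xi_i(t_i)$ for $Lt_i$ times a random sign. After $m$ exchanges, what remains is $L$ times the Rademacher complexity.

\paragraph{Adversarial corruptions.}
Whatever value is observed in entry $i$, that entry contributes at most $h\abs{t_i}$ in absolute value to the difference of the two losses. Corruptions can therefore be handled deterministically at the end of the proof.

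\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Notation.}
We write $\norm{X}_{\max}=\max_i\abs{X_i}$. Let $\bm W\sim N(0,\mathrm{Id}_m)$, and let $\bm s$ be uniform on $\{\pm1\}^m$. The Gaussian and Rademacher complexities of a nonempty bounded set $T\subseteq\R^m$ are
\[
\cG(T)=\E\sup_{t\in T}\langle t,\bm W\rangle,\qquad
\cR(T)=\E\sup_{t\in T}\langle t,\bm s\rangle .
\]
Both are nonnegative and invariant under translations of $T$. If $\bm s$ is the vector of signs of $\bm W$, then $\E[\bm W\mid\bm s]=\sqrt{2/\pi}\,\bm s$. Jensen's inequality therefore gives the standard comparison
\begin{equation}\label{eq:comparison}
\cR(T)\le\sqrt{\pi/2}\;\cG(T).
\end{equation}
All random suprema below are suprema of continuous functions of $t$. They can be restricted to a countable dense subset, so they are measurable.

\begin{definition}[Huber loss]
For $h>0$, let $f_h(x)=x^2/2$ if $\abs{x}\le h$, and $f_h(x)=h\abs{x}-h^2/2$ otherwise. For $X\in\R^m$, let $F_h(X)=\sum_i f_h(X_i)$.
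\end{definition}

The function $f_h$ is even, convex and $h$-Lipschitz.

\subsection{Sum-of-squares proofs and pseudo-expectations}

This material is needed only in Section~\ref{sec:application}. Let $\cA=\{g_j\ge0\}_j$ be the constraints that describe $\Omega$, in the variables $X$ and the auxiliary variables. A \emph{degree-$d$ sum-of-squares proof} of $g\ge0$ writes $g$ as a sum of terms $q^2\prod_{j\in S}g_j$, each of degree at most $d$. A \emph{degree-$d$ pseudo-expectation} for $\cA$ is a linear functional $\pE$ on polynomials of degree at most $d$ such that $\pE1=1$, and $\pE g\ge0$ whenever $g\ge0$ has such a proof. Evaluation at a solution of $\cA$ is an example.

The bounds \eqref{eq:certified} are \emph{certified in degree $d$} if there are degree-$d$ proofs of
\[
X_i^2\le1\ \text{ for each } i,\qquad
\norm{X}_2^2\le r^2,\qquad
\langle X,W\rangle\le\Gamma(W)\ \text{ for each } W\in\R^m,
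\]
for some function $\Gamma$ with $\E\Gamma(\bm W)\le\gamma$.

The degree-$d$ pseudo-expectations form the feasible region of a semidefinite program of size $m^{O(d)}$ \cite{Par00,Las01}. The ellipsoid method solves such programs to exponentially small error in time $m^{O(d)}$ \cite{GLS81}. For running times we adopt the same conventions as \cite{dNNS23}: the system $\cA$ explicitly bounds its variables, constraints and proofs have bit complexity $m^{O(d)}$, and exponentially small violations of the constraints are disregarded.

\section{Meta-theorem}\label{sec:meta}

The following theorem contains the formal version of Theorem~\ref{thm:sos}.

\begin{theorem}[Meta-theorem]\label{thm:meta}
Let $\delta\in(0,1)$, $\alpha\in(0,1]$ and $\zeta\ge0$. Let $\tO\subseteq\R^m$ satisfy
\[
\sup_{X\in\tO}\norm{X}_{\max}\le b,\qquad
\sup_{X\in\tO}\norm{X}_2\le r,\qquad
\cG(\tO)\le\gamma .
\]
Let $\bm Y=X^*+\bm N$, where $X^*\in\tO$ and the entries of $\bm N$ are independent and symmetric about zero, with $\Pr[\abs{\bm N_i}\le\zeta]\ge\alpha$. Fix $h>0$ with $h\ge2b+\zeta$, and put $\sigma=h/\alpha$.

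With probability at least $1-\delta$, the following statements hold for all $k\ge0$ and all $Z\in\R^m$ that differ from $\bm Y$ in at most $k$ entries.
\begin{enumerate}
\item[(a)] Every $X\in\tO$ satisfies
\[
\norm{X-X^*}_2^2\le\frac4\alpha\big(F_h(Z-X)-F_h(Z-X^*)\big)+8\sigma\gamma+16\sigma bk+16\sigma^2\log(1/\delta).
\]
\item[(b)] Every minimizer $\hat X$ of $F_h(Z-X)$ over $X\in\tO$ satisfies
\[
\norm{\hat X-X^*}_2^2\le8\sigma\Big(\gamma+\min\{2bk,\,r\sqrt k\}+r\sqrt{\log(1/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

In \cite[Theorem 4.1]{dNNS23}, the set $\tO$ is also compact and convex, and $k=\varepsilon m$ with $\varepsilon=\gamma^2/(r^2m\log m)$ and $m\ge2$. Then $r\sqrt k=\gamma/\sqrt{\log m}\le\frac54\gamma$, so part (b) gives
\[
\norm{\hat X-X^*}_2\le\sqrt{\frac h\alpha\Big(18\gamma+8r\sqrt{\log(1/\delta)}\Big)} .
\]
This is the conclusion of that theorem, with explicit constants.

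The proof uses two lemmas. The first passes from one point to a whole set, and the second treats a single entry of the noise.

\begin{lemma}[Uniform exponential moment]\label{lem:uniform}
Let $L>0$, and let $T\subseteq[-a,a]^m$ be nonempty. Let $\bm\xi_1,\dots,\bm\xi_m\colon[-a,a]\to\R$ be independent random $L$-Lipschitz functions such that $\E e^{\bm\xi_i(c)}\le1$ for every $i$ and every fixed $c\in[-a,a]$. Then
\[
\E\exp\Big(\sup_{t\in T}\sum_{i=1}^m\bm\xi_i(t_i)\Big)\le\exp\big(L\,\cR(T)\big).
\]
\end{lemma}

\begin{proof}
Let the signs $\bm s$ be independent of the functions $\bm\xi_j$. For $0\le i\le m$, put
\[
\bm V_i=\E_{\bm s}\sup_{t\in T}\Big(\sum_{j\le i}\bm\xi_j(t_j)+L\sum_{j>i}\bm s_jt_j\Big).
\]
Then $\bm V_0=L\,\cR(T)$, and $\bm V_m$ is the supremum in the statement. So it suffices to show that $\E e^{\bm V_i}\le\E e^{\bm V_{i-1}}$ for each $i\ge1$.

Let $\bm A(t)=\sum_{j<i}\bm\xi_j(t_j)+L\sum_{j>i}\bm s_jt_j$, and define $\bm M$ and $\bm c$ by
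\begin{equation}\label{eq:tent}
\bm M+L\bm c=\sup_{t\in T}\big(\bm A(t)+Lt_i\big),\qquad
\bm M-L\bm c=\sup_{t\in T}\big(\bm A(t)-Lt_i\big).
\end{equation}
The two suprema differ by at most $2La$, so $\abs{\bm c}\le a$. Their average is $\bm M$, so $\E_{\bm s}\bm M=\bm V_{i-1}$. For every $t\in T$, the Lipschitz property and then \eqref{eq:tent} give
\[
\bm A(t)+\bm\xi_i(t_i)\le\bm A(t)+L\abs{t_i-\bm c}+\bm\xi_i(\bm c)\le\bm M+\bm\xi_i(\bm c).
\]
Taking the supremum over $t$ and averaging over $\bm s$, we get $\bm V_i\le\bm V_{i-1}+\E_{\bm s}\bm\xi_i(\bm c)$.

Now condition on $\bm\xi_1,\dots,\bm\xi_{i-1}$. This fixes $\bm V_{i-1}$ and makes $\bm c$ a function of $\bm s$ alone. By Jensen's inequality and independence,
\[
\E_{\bm\xi_i}e^{\bm V_i}\le e^{\bm V_{i-1}}\,\E_{\bm s}\E_{\bm\xi_i}e^{\bm\xi_i(\bm c)}\le e^{\bm V_{i-1}} .
\]
Averaging over $\bm\xi_1,\dots,\bm\xi_{i-1}$ finishes the proof.
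\end{proof}

\begin{lemma}[One entry]\label{lem:entry}
In the setting of Theorem~\ref{thm:meta}, let $\lambda=\alpha/(4h^2)$ and
\[
\bm\xi_i(c)=\lambda\Big(f_h(\bm N_i)-f_h(\bm N_i-c)+\frac\alpha4c^2\Big),\qquad\abs{c}\le2b .
\]
Then $\bm\xi_i$ is $\frac32\lambda h$-Lipschitz, and $\E e^{\bm\xi_i(c)}\le1$ for every such $c$.
\end{lemma}

\begin{proof}
Since $\abs{c}\le h$, we have $\abs{\bm\xi_i'(c)}\le\lambda(h+\alpha\abs{c}/2)\le\frac32\lambda h$.

Let $\bm D=f_h(\bm N_i)-f_h(\bm N_i-c)$, so that $\abs{\bm D}\le h\abs{c}$. As $\bm N_i$ is symmetric and $f_h$ is even,
\[
\E\bm D=\E\Big[f_h(\bm N_i)-\frac{f_h(\bm N_i-c)+f_h(\bm N_i+c)}{2}\Big].
\]
By convexity, the expression in brackets is never positive. If $\abs{\bm N_i}\le\zeta$, then all three arguments lie in $[-h,h]$ and it equals $-c^2/2$. Hence $\E\bm D\le-\alpha c^2/2$. Finally, $\abs{\lambda\bm D}\le1$, and $e^x\le1+x+x^2$ for $\abs{x}\le1$. Therefore
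\[
\E e^{\lambda\bm D}\le1-\frac{\lambda\alpha c^2}{2}+\lambda^2h^2c^2=1-\frac{\lambda\alpha c^2}{4}\le e^{-\lambda\alpha c^2/4}.\qedhere
\]
\end{proof}

It remains to combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Apply Lemma~\ref{lem:uniform} to the functions of Lemma~\ref{lem:entry}, with $T=\tO-X^*$, $a=2b$ and $L=\frac32\lambda h$. By \eqref{eq:comparison}, $L\,\cR(T)\le2\lambda h\gamma$. So by Markov's inequality, with probability at least $1-\delta$,
\[
\sup_{t\in T}\sum_{i=1}^m\bm\xi_i(t_i)\le2\lambda h\gamma+\log(1/\delta).
\]
The rest of the proof is deterministic on this event. After division by $\lambda$, the event says that every $X\in\tO$ satisfies
\begin{equation}\label{eq:growth}
\frac\alpha4\norm{X-X^*}_2^2\le F_h(\bm Y-X)-F_h(\bm Y-X^*)+2h\gamma+\frac{4h^2}{\alpha}\log(1/\delta).
\end{equation}
For every $y\in\R$ we have $\abs{f_h(y-X_i)-f_h(y-X_i^*)}\le2hb$. Replacing $\bm Y$ by $Z$ therefore changes the right-hand side of \eqref{eq:growth} by at most $4hbk$. Multiplying by $4/\alpha$ proves (a).

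For $X=\hat X$, the difference of losses in (a) is at most zero. Since also $\norm{\hat X-X^*}_2^2\le4r^2$, we may replace any remaining term $u$ by $\min\{u,4r^2\}$, which is at most $\min\{u,2r\sqrt u\}$. Doing so for the last two terms gives
\[
\norm{\hat X-X^*}_2^2\le8\sigma\gamma+\min\big\{16\sigma bk,\,8r\sqrt{\sigma bk}\big\}+8\sigma r\sqrt{\log(1/\delta)} .
\]
As $b\le\sigma$, this proves (b).
\end{proof}

\section{Application to sum-of-squares relaxations}\label{sec:application}

To obtain the algorithmic statement, we apply Theorem~\ref{thm:meta} to the estimator of \cite{dNNS23}.

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Let $d=O(\ell)$, $d\ge2$, be the degree of the certificates, and put
\[
\tO=\{\pE X:\ \pE\text{ is a degree-$d$ pseudo-expectation for }\cA\}\supseteq\Omega .
\]
From $\pE(X_i-\pE X_i)^2\ge0$ we get $(\pE X_i)^2\le\pE X_i^2$. Applying $\pE$ to the certified inequalities then gives
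\[
\norm{\pE X}_{\max}\le1,\qquad
\norm{\pE X}_2\le r,\qquad
\langle\pE X,W\rangle\le\Gamma(W)\ \text{ for all }W .
\]
So $\cG(\tO)\le\gamma$, and Theorem~\ref{thm:meta} applies with $b=\zeta=1$, $h=3$ and $\delta=m^{-100}$.

Given the possibly corrupted input $Z$, the algorithm minimizes $F_3(Z-X)$ over $X\in\tO$. Because $f_h(x)=\min_u(u^2/2+h\abs{x-u})$, this is a semidefinite program of size $m^{O(\ell)}$.

We have $r\sqrt{\log(1/\delta)}\le10\gamma$. If $k=O(\gamma+\gamma^2/r^2)$ entries were overwritten, then also $\min\{2k,r\sqrt k\}=O(\gamma)$. Part (b) now gives $\norm{\hat{\bm X}-X^*}_2^2=O(\gamma/\alpha)$. Exact minimization is not needed: by part (a), an error $\eta$ in the objective adds at most $4\eta/\alpha$ to this bound.
\end{proof}

\phantomsection
\end{document}
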